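# A short proof for non-overlapping min-max conductance clustering

Claude

*Autonomous unpublished manuscript*

**Abstract**

Khandekar, Kortsarz and Mirrokni studied the problem of partitioning a graph into clusters of volume at most $B$, where $B<\mathrm{vol}(V)/12$, so that the largest conductance of a cluster is minimized. Their main theorem is an $O(\log^4 n\log\log n)$-approximation that exceeds the volume budget by a constant factor. Its proof uses a tree that approximates all cuts of the graph and an intricate dynamic program on that tree.

We give a short proof that uses neither. Under the same assumption on $B$, we obtain a deterministic $O(\log n)$-approximation with clusters of volume less than $4B$. If a feasible bound on the number of clusters is also given, it is not exceeded. The only result used without proof is that linear programs can be solved in polynomial time.

## 1 Introduction

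When a large graph is divided among machines, each part has to fit in memory and should send only a small fraction of its edges to other parts. This leads to the problem of minimizing the maximum conductance of a cluster, subject to a volume budget.

Khandekar, Kortsarz and Mirrokni [8] compared eight clustering problems of this kind. They obtained logarithmic ratios, with relaxed budgets, when clusters may overlap or when the objective is the sum of the conductances. The two variants with disjoint clusters and a min-max objective needed a much longer argument [8, Theorem 3.1]. That theorem is the subject of this paper.

**Local and global guarantees.** To assemble good clusters, it is enough to split the graph into pieces of bounded volume with two properties: every piece has a small boundary, and the sum of the boundaries is small. Standard rounding arguments give each property separately. We show that if both arguments are run on the *same metric*, their outputs can be combined with no further loss.

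### 1.1 Problem Formulation

Let $G=(V,E)$ be an undirected graph with $n$ vertices and non-negative rational edge weights $w_e$. For disjoint $X,Y\subseteq V$, write $w(X,Y)$ for the total weight of the edges between them. Define

$$\mathrm{cut}(S)=w(S,V\setminus S),\qquad \deg(v)=\mathrm{cut}(\{v\}),\qquad \mathrm{vol}(S)=\sum_{v\in S}\deg(v),\qquad W=\mathrm{vol}(V).$$

The *conductance* of a set $S$ with $0<\mathrm{vol}(S)<W$ is

$$\phi(S)=\frac{\mathrm{cut}(S)}{\min\{\mathrm{vol}(S),\,W-\mathrm{vol}(S)\}}.$$

The input includes a volume budget $B$, and as in [8] we assume $0<B<W/12$. The problem MaxNonoverlapUnbound asks for a partition of $V$ into clusters of volume at most $B$ that minimizes the largest conductance. The problem MaxNonoverlapBound also requires that there be at most $K$ clusters.

We consider feasible instances only, and write OPT for the optimum of the variant at hand. In the second variant, feasibility implies $K\ge W/B$.

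### 1.2 Related work

**The proof through trees.** The proof in [8] first replaces the graph by the decomposition tree of Harrelson, Hildrum and Rao [6]. It groups the subtrees induced by an optimal solution into classes and proves a structural property of these classes. It then searches for such a structure with a quasi-polynomial dynamic program, whose states are finally coarsened to reach polynomial time. A better tree (see [12] for recent work on such trees) would improve the ratio, but the other steps would remain.

**Other min-max partitioning problems.** The closest work in technique is that of Bansal et al. [2]. They give a bicriteria $O(\sqrt{\log n\log k})$-approximation for minimizing the largest boundary among $k$ parts of equal size. Their algorithm rounds a semidefinite program for small-set expansion using orthogonal separators, and calls this routine in a multiplicative-weights loop to build a cover. It then samples a partition from the cover, repairs it iteratively, and merges pieces.

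We take two ideas from [2]. One is to control the individual and total boundaries together before merging. The other is to replace an expensive piece by a cheap set that contains it.

Louis and Makarychev [10] give a bicriteria $O(\sqrt{\log n\log k})$-approximation for minimizing the largest conductance in a $k$-partition, and also consider balanced versions. These methods may well give better ratios for our problem when $W/B$ is small. We do not claim that our ratio is the best obtainable.

**Sources of the individual steps.** Constraint (1) below is a spreading constraint in the style of Even, Naor, Rao and Schieber [4]. Kalhan, Makarychev and Zhou [7] round a linear program to obtain a cheap set around each vertex, much as we do in Lemma 2.3.

Lemma 2.4 is the region growing of Leighton and Rao [9] and of Garg, Vazirani and Yannakakis [5]. We spread the initial charge evenly over the vertices, as is also done in [1].

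The uncrossing in Lemma 2.5 is implicit in Svitkina and Tardos [13]. It is used for the min-sum objective in [8] itself, and appears in the form we need in Chandrasekaran and Wang [3]. The ordering in Lemma 2.6 is the one-dimensional case of the Steinitz lemma [11]. All of these steps are proved below.

### 1.3 Our results

Table 1 compares Theorem 2.1 with the result of [8].

| | Khandekar et al. [8] | This paper |
|---|---|---|
| Approximation ratio | $O(\log^4 n\log\log n)$ | $O(\log n)$ |
| Volume of a cluster | $O(B)$ | less than $4B$ |
| Number of clusters, if $K$ is given | $O(K)$ | at most $K$ |

*Table 1: Polynomial-time guarantees for feasible instances with $B<W/12$. Ratios are measured against the optimum with the original budgets.*

Our contribution is the way the known steps are joined. We add one family of constraints to the spreading-metric program, so that a single solution supplies both the pieces and the cheap sets that contain them. The algorithm then needs no decomposition tree, dynamic program, small-set expansion routine, multiplicative weights, randomness, or guess of OPT.

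Section 2 contains the whole proof. Section 3 records two variants.

## 2 Non-overlapping *min-max* conductance clustering

Throughout, let $L=\lceil\log_2(2n)\rceil$.

**Theorem 2.1** *There is a deterministic polynomial-time algorithm that, given a feasible instance of MaxNonoverlapUnbound or MaxNonoverlapBound with $B<W/12$, partitions $V$ into clusters $C$ satisfying*

$$B\le \mathrm{vol}(C)<4B\qquad\text{and}\qquad \phi(C)\le 100L\cdot\mathrm{OPT}.$$

*In particular, there are at most $W/B$ clusters, and hence at most $K$ in the bounded-count variant.*

**Outline of the proof.** We compute a metric in which every ball of radius $1/4$ lies inside a set of small volume and small boundary. We split $V$ into pieces, each within such a ball, whose total boundary is small. For each piece we keep either the piece or its enclosing set, whichever has the smaller boundary. We make the kept sets disjoint without increasing any boundary. Finally, we list them in a balanced order and cut the list into blocks of volume about $B$.

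**The linear program.** The variables are a number $\lambda$ and a semimetric $d:V\times V\to[0,1]$. That is, $d$ is symmetric, vanishes on the diagonal, and satisfies the triangle inequality. We minimize $\lambda$ subject to

$$\sum_{u\in V}\deg(u)\,\bigl(1-d(v,u)\bigr)\le B\qquad\text{for all }v\in V,\tag{1}$$

$$\sum_{xy\in E}w_{xy}\,\bigl|d(v,x)-d(v,y)\bigr|\le\lambda B\qquad\text{for all }v\in V,\tag{2}$$

$$2\sum_{xy\in E}w_{xy}\,d(x,y)\le\lambda W.\tag{3}$$

With one auxiliary variable bounding each absolute value, this is a linear program of polynomial size.

**Lemma 2.2** *The optimum of the linear program is at most* OPT.

**Proof:** Take an optimal clustering. Let $d(u,v)$ be $0$ if $u$ and $v$ share a cluster, and $1$ otherwise. Each cluster $S$ has $\mathrm{vol}(S)\le B<W/2$, so $\mathrm{cut}(S)\le\mathrm{OPT}\cdot\mathrm{vol}(S)$.

For $v\in S$, the left sides of (1) and (2) are $\mathrm{vol}(S)$ and $\mathrm{cut}(S)$. The left side of (3) is the sum of $\mathrm{cut}(S)$ over all clusters. Hence all constraints hold with $\lambda=\mathrm{OPT}$. ∎

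Fix an optimal solution $(d,\lambda)$.

**Definition 2.1** *A set $S\subseteq V$ is* light *if $\mathrm{vol}(S)\le 2B$ and $\mathrm{cut}(S)\le4\lambda B$.*

**Rounding the metric twice.** Let $N(v,r)=\{u\in V:d(v,u)\le r\}$. There are at most $n$ distinct balls around $v$, so whenever a suitable radius exists, we can find one by trying them all. Both roundings rest on the following observation.

> $(*)$ The radii $r$ for which $N(v,r)$ contains exactly one of $x,y$ form an interval of length $|d(v,x)-d(v,y)|$, which is at most $d(x,y)$.

**Lemma 2.3** *For every $v\in V$, we can find in polynomial time a light set containing $N(v,1/4)$.*

**Proof:** By $(*)$ and (2),

$$\int_{1/4}^{1/2}\mathrm{cut}(N(v,r))\,dr\le\lambda B.$$

So some $r\in[1/4,1/2]$ has $\mathrm{cut}(N(v,r))\le4\lambda B$. All terms in (1) are non-negative, and each $u\in N(v,r)$ contributes at least $\deg(u)/2$. Thus $\mathrm{vol}(N(v,r))\le 2B$. ∎

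**Lemma 2.4** *We can find in polynomial time a partition $P_1,\dots,P_m$ of $V$ such that each $P_i$ lies in a ball of radius $1/4$ and $\sum_i\mathrm{cut}(P_i)\le32L\lambda W$.*

**Proof:** Give each vertex $x$ the charge

$$\mu(x)=\frac{\lambda W}{n}+\sum_{y:\,xy\in E}w_{xy}\,d(x,y),$$

and extend $\mu$ additively to sets. By (3), $\mu(V)\le2\lambda W\le 2n\,\mu(v)$ for every vertex $v$.

Let $U$ be the set of unassigned vertices, initially $V$. Choose any $v\in U$, and put $A_r=U\cap N(v,r)$ and $h=1/(4L)$. Some $t\in\{0,h,\dots,(L-1)h\}$ satisfies $\mu(A_{t+h})\le2\mu(A_t)$, since otherwise

$$\mu(A_{1/4})>2^L\mu(A_0)\ge2n\,\mu(v)\ge\mu(V).$$

For $r\le t+h$, every edge leaving $A_r$ has an endpoint in $A_{t+h}$. Therefore $(*)$ gives

$$\int_t^{t+h}w(A_r,U\setminus A_r)\,dr\le\mu(A_{t+h})\le2\mu(A_t).$$

Hence some $r\in[t,t+h]\subseteq[0,1/4]$ satisfies

$$w(A_r,U\setminus A_r)\le\frac2h\,\mu(A_t)\le8L\,\mu(A_r).$$

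Make this set $A_r$, which contains $v$, the next piece. Remove it from $U$ and repeat until $U$ is empty.

An edge between two pieces is counted in exactly one of the terms $w(A_r,U\setminus A_r)$, and exactly twice in $\sum_i\mathrm{cut}(P_i)$. Thus $\sum_i\mathrm{cut}(P_i)\le16L\,\mu(V)\le32L\lambda W$. ∎

**Combining the two roundings.** The next lemma keeps the local bound of Lemma 2.3 together with the global bound of Lemma 2.4.

**Lemma 2.5** *We can find in polynomial time a partition of $V$ into light sets $Q_i$ with $\sum_i\mathrm{cut}(Q_i)\le32L\lambda W$.*

**Proof:** By Lemma 2.3, each piece $P_i$ of Lemma 2.4 lies in a light set $S_i$. Let $Q_i$ be whichever of $P_i$ and $S_i$ has the smaller cut. Then

$$P_i\subseteq Q_i\subseteq S_i\qquad\text{and}\qquad\mathrm{cut}(Q_i)=\min\{\mathrm{cut}(P_i),\mathrm{cut}(S_i)\}.$$

So the sets $Q_i$ cover $V$, are light, and satisfy the bound on the total cut. It remains to make them disjoint.

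For any $X,Y\subseteq V$, counting the contribution of each edge gives

$$\mathrm{cut}(X)+\mathrm{cut}(Y)=\mathrm{cut}(X\setminus Y)+\mathrm{cut}(Y\setminus X)+2\,w\bigl(X\cap Y,\;V\setminus(X\cup Y)\bigr).$$

Hence we can either replace $X$ by $X\setminus Y$, or replace $Y$ by $Y\setminus X$, without increasing the cut of the replaced set. This makes the two sets disjoint and preserves their union.

Apply this operation to the current sets $Q_i,Q_j$ once for each pair $i<j$. Sets only shrink, so a pair that has been made disjoint stays disjoint. No volume or cut ever increases. Discarding the empty sets leaves the required partition. ∎

**Merging the pieces.** A light set of small volume may still have large conductance. We correct this by mixing pieces whose ratio of cut to volume is above average with pieces whose ratio is below average.

**Lemma 2.6** *Let $\{Q_i\}$ be a partition of $V$ with $\mathrm{vol}(Q_i)\le\beta$ and $\mathrm{cut}(Q_i)\le\gamma$ for all $i$. Let $\rho=\sum_i\mathrm{cut}(Q_i)/W$ and $0<s\le W$. In polynomial time, the parts can be merged into clusters $C$ with*

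$$s\le\mathrm{vol}(C)<\beta+2s\qquad\text{and}\qquad\frac{\mathrm{cut}(C)}{\mathrm{vol}(C)}\le\rho+\frac{\gamma+\rho\beta}{s}.$$

**Proof:** The numbers $z_i=\mathrm{cut}(Q_i)-\rho\,\mathrm{vol}(Q_i)$ lie in $[-\rho\beta,\gamma]$ and sum to zero. List the parts one at a time. If the sum of the $z_i$ listed so far is non-negative, take next a part with $z_i\le0$. Otherwise take a part with $z_i>0$. Because the total is zero, such a part exists as long as any part remains.

By induction, every prefix sum lies in $[-\rho\beta,\gamma]$. Hence the sum of the $z_i$ over any consecutive block is at most $\gamma+\rho\beta$.

Scan the list, closing a block as soon as its volume reaches $s$. At least one block is closed, and each closed block has volume less than $s+\beta$. Any leftover parts have total volume less than $s$, and we append them to the last closed block.

The union $C$ of a block now has $s\le\mathrm{vol}(C)<\beta+2s$. Since each block is consecutive,

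$$\mathrm{cut}(C)\le\sum_{Q_i\subseteq C}\mathrm{cut}(Q_i)=\rho\,\mathrm{vol}(C)+\sum_{Q_i\subseteq C}z_i\le\rho\,\mathrm{vol}(C)+\gamma+\rho\beta.$$

Dividing by $\mathrm{vol}(C)\ge s$ proves the lemma. ∎

**Proof of Theorem 2.1:** Apply Lemma 2.6 to the partition of Lemma 2.5, with $\beta=2B$, $\gamma=4\lambda B$ and $s=B$. Here $\rho\le32L\lambda$. Every resulting cluster has $B\le\mathrm{vol}(C)<4B<W/2$. Using Lemma 2.2 in the last step, we get

$$\phi(C)=\frac{\mathrm{cut}(C)}{\mathrm{vol}(C)}\le3\rho+4\lambda\le(96L+4)\lambda\le100L\cdot\mathrm{OPT}.$$

Solving the linear program and all subsequent steps take deterministic polynomial time. ∎

## 3 Other variants of the problem

### 3.1 A smaller violation of the volume budget

**Corollary 3.1** *Under the assumptions of Theorem 2.1, for any rational $\varepsilon\in(0,1]$, we can find in polynomial time a partition into at most $6W/(\varepsilon B)$ clusters, each of volume less than $(1+\varepsilon)B$ and conductance $O(\varepsilon^{-2}\log n)\cdot\mathrm{OPT}$.*

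**Proof:** Put $\eta=\varepsilon/6$, and replace the radii $1/4$ and $1/2$ by $\eta$ and $2\eta$. The proof of Lemma 2.3 gives enclosing sets of volume at most $\beta=B/(1-2\eta)\le(1+4\eta)B$ and cut at most $\gamma=\lambda B/\eta$. The proof of Lemma 2.4, with $h=\eta/L$, gives total cut at most $8L\lambda W/\eta$. The proof of Lemma 2.5 preserves these three bounds.

Apply Lemma 2.6 with $s=\eta B$. The cluster volumes lie in $[\eta B,(1+6\eta)B)$, and the conductances are at most $\rho+\lambda/\eta^2+2\rho/\eta$, where $\rho\le8L\lambda/\eta$. ∎

### 3.2 Other vertex weights

The proof never uses the relation between the numbers $\deg(v)$ and the edge weights. It therefore applies to any non-negative rational vertex weights, provided that the same weights define the budget and the denominator of $\phi$. Unit weights give the corresponding result for the sparsity $\mathrm{cut}(S)/\min\{|S|,|V\setminus S|\}$ under a cardinality budget $B<n/12$.

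## 4 Conclusion

The main theorem of [8] follows, with a logarithmic ratio, from one linear program and elementary rounding. The logarithm is lost only in region growing (Lemma 2.4), and every other step loses at most a constant factor. The rounding relies on some slack in the volume budget, and it does not address the version in which $B$ must be met exactly.

## References

[1] A. Anand. Greedy region growing: Improved approximations for cutwidth, pathwidth, flow-expander decomposition, and more. arXiv:2610.17237, 2026.

[2] N. Bansal, U. Feige, R. Krauthgamer, K. Makarychev, V. Nagarajan, J. Naor, and R. Schwartz. Min-max graph partitioning and small set expansion. *SIAM J. Comput.*, 43(2):872–904, 2014.

[3] K. Chandrasekaran and W. Wang. $\ell_p$-norm multiway cut. arXiv:2106.14840, 2021.

[4] G. Even, J. Naor, S. Rao, and B. Schieber. Fast approximate graph partitioning algorithms. *SIAM J. Comput.*, 28(6):2187–2214, 1999.

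[5] N. Garg, V. V. Vazirani, and M. Yannakakis. Approximate max-flow min-(multi)cut theorems and their applications. *SIAM J. Comput.*, 25(2):235–251, 1996.

[6] C. Harrelson, K. Hildrum, and S. Rao. A polynomial-time tree decomposition to minimize congestion. In *SPAA*, pages 34–43, 2003.

[7] S. Kalhan, K. Makarychev, and T. Zhou. Correlation clustering with local objectives. arXiv:1902.10829, 2019.

[8] R. Khandekar, G. Kortsarz, and V. Mirrokni. On the advantage of overlapping clusters for minimizing conductance. Full version of January 9, 2013. Conference version in *LATIN*, pages 494–505, 2012.

[9] T. Leighton and S. Rao. Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. *J. ACM*, 46(6):787–832, 1999.

[10] A. Louis and K. Makarychev. Approximation algorithm for sparsest $k$-partitioning. arXiv:1306.4384, 2013.

[11] E. Steinitz. Bedingt konvergente Reihen und konvexe Systeme. *J. Reine Angew. Math.*, 143:128–176, 1913.

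[12] *One tree for all cuts: Tight bounds and polynomial-time constructions.* Preprint, arXiv:2612.47002.

[13] Z. Svitkina and É. Tardos. Min-max multiway cut. In *APPROX-RANDOM*, pages 207–218, 2004.
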